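# The Hinge Loss Is Optimal for Deterministic On-line Classifiers with Near-Linear Memory in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perceptron's mistake bound in terms of the hinge loss comes from the small average margin of its mistakes. We prove a converse for deterministic on-line classifiers with bounded memory, arbitrary hypotheses and unlimited running time, when the dimension $d$ is polynomially large in the other parameters.

Fix $\mu>0$ and $\nu\ge1/2$ with $\mu+\nu<1$. A nonnegative, nonincreasing, locally Lipschitz loss with value 1 at the origin can bound the mistakes in $T$ trials up to $O(T^\nu)$, using $O(T^\mu d)$ bits, if and only if it lies above a hinge loss. We also determine what more memory buys. For small $\gamma$, $d\ge\gamma^{-10}$ and $1\le m\le\gamma^{-2}$, the best number of mistakes per $\gamma$-margin error achievable with $md$ bits is $\min\{1/\gamma,\,1/(m\gamma^2)\}$, up to factors polylogarithmic in $1/\gamma$ in memory and mistakes. The matching algorithm takes time exponential in $m$.

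## 1 Introduction

Suppose the Perceptron algorithm is run on examples $(x_t,y_t)_{1\le t\le T}$, where $x_t$ lies in the unit ball of $\mathbb R^d$ and $y_t\in\{-1,+1\}$. Let $\mathcal M$ be the set of trials in which it errs. Its final weight vector is $\sum_{t\in\mathcal M}y_tx_t$, which has length at most $\sqrt{|\mathcal M|}$. Hence every comparison vector $u$ satisfies

$$\frac1{|\mathcal M|}\sum_{t\in\mathcal M}y_t\,u\cdot x_t\le\frac{\|u\|}{\sqrt{|\mathcal M|}}. \tag{1}$$

Gentile and Warmuth [GW98] called the left-hand side the *average margin*. They proposed it, together with the hinge loss, as the common basis of mistake bounds for linear threshold algorithms. Indeed, (1) gives for every $\lambda\ge0$ the hinge loss bound¹ (see also [FS99, Gen03])

$$|\mathcal M|\le\sum_{t=1}^T\max\{0,\,1-\lambda\,y_t\,u\cdot x_t\}+\lambda\|u\|\sqrt T. \tag{2}$$

An average is sensitive to a few extreme terms. For a unit vector $u$, call trial $t$ a *margin error* if $y_t\,u\cdot x_t<\gamma$, and let $K_\gamma(u)$ count these trials. One example with margin near $-1$ cancels about $1/\gamma$ examples with margin $\gamma$. So (2) allows about $1/\gamma$ mistakes per margin error. With unlimited resources a constant number is enough, by running Weighted Majority [LW94] on a net of the ball. This leaves open whether the hinge loss reflects the particular updates in use, or a limit on everything that can be done with a weight vector's worth of memory.

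We show that for deterministic learners in high dimension it is such a limit. Take a learner with $md$ bits, which is room for about $m$ weight vectors. Take also a finitely supported distribution with mean zero, small range, and variance sufficiently below $1/m$. Theorem 5 constructs a sequence on which the learner errs in *every* trial, while the margins of one unit vector closely follow independent draws from that distribution. Within these limits, a learner can control the mean of the margins on its mistakes and nothing else about their distribution.

This has two consequences, both for deterministic learners in polynomially large dimension.

- Among nonnegative, nonincreasing, locally Lipschitz losses with $\ell(0)=1$, a bound like (2) is achievable in near-linear memory exactly when $\ell$ lies above a hinge loss (Theorem 6). Convexity of $\ell$ is not assumed.
- For small $\gamma$, $d\ge\gamma^{-10}$ and $m\le\gamma^{-2}$, the optimal number of mistakes per margin error is $\min\{1/\gamma,1/(m\gamma^2)\}$, up to logarithmic factors (Theorem 7). For any fixed $\kappa>0$, the memory of $\gamma^{-1+\kappa}$ weight vectors improves on the Perceptron's factor $1/\gamma$ by at most a constant.

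Earlier optimality results restrict the form of the learner. Long and Servedio [LS11] and Ben-David, Loker, Srebro and Sridharan [BLSS12] show that minimizing a convex loss over linear predictors costs a factor $\Omega(1/\gamma)$. The latter paper shows that the hinge loss is the best convex loss within a factor of 2. Daniely, Linial and Shalev-Shwartz [DLS14] extend the barrier, up to logarithms, to kernel methods. Batch algorithms with polynomial resources can gain polylogarithmic factors [LS11, BS12], and the hardness results for general efficient learners in [Dan16] rest on complexity assumptions. Our lower bounds are unconditional.

Memory lower bounds are known for related tasks. Finding a separator in one pass needs quadratic memory [DKS19], but this does not constrain on-line mistakes, as the Perceptron shows. Tradeoffs between memory and regret are known for expert advice [WZZ23, PR23], where the experts' predictions are arbitrary rather than linear functions of a common instance. Deterministic streaming bounds for low-rank approximation appear in [GLPW16, KPW21].

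Our adversary has to hide a vector $u$ that is strongly correlated with many examples in an arbitrarily long sequence. We show that, within a window of trials, it can prescribe the margins outside a few directions without changing the learner's state at the end of the window. The part that cannot be prescribed is passed to a longer window and supplied through a fresh group of coordinates. In this sense the learner acts like a linear sketch, a theme developed for streams with deletions in [LNW14].

## 2 Preliminaries and attainable margins

A *learner with $S$ bits* has at most $2^S$ states, one of which is initial. In trial $t$ its prediction is a function of $t$, its state and $x_t$. Its next state is a function of $t$, its state and $(x_t,y_t)$. These functions are deterministic and otherwise arbitrary. Instances always satisfy $\|x_t\|\le1$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The letter $\epsilon$ denotes a uniformly random vector of signs.

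We will think of a matrix $Z$ as a list of examples, one per row, and of $Z\epsilon$ as their unnormalized margins. This section shows that any large set of matrices can produce almost any short vector of margins. We use two known geometric facts. The first is Ball's theorem [Bal89]: a section of a unit cube by a subspace of codimension $r$ through its center has volume at most $2^{r/2}$. Parallel sections are no larger, by Brunn's principle. Therefore

> the orthogonal projection of a uniform point of $[-1,1]^k$ onto an $r$-dimensional subspace has density at most $2^{-r/2}$.

We include the short proof of the second fact.

**Lemma 1** *Let $K\subset\mathbb R^n$ be a convex body and $w(K)=\mathbf E\max_{v\in K}\epsilon\cdot v$. Then $\mathrm{vol}(K)\le(2e\,w(K)/n)^n$.*

*Proof.* Steiner symmetrization in a coordinate direction preserves volume. It does not increase $w$, because the symmetrized body lies in the Minkowski average of $K$ and its reflection. After symmetrizing in all $n$ directions we get a body $K'$ that is invariant under sign changes. Thus $\max_{v\in K'}\|v\|_1=w(K')\le w(K)$, and $\mathrm{vol}(K)\le(2w(K))^n/n!$. $\square$

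Fix $L=2^J$ with $J\ge1$ an integer. Divide $[-1,1]$ into $16L^2$ equal intervals and let $\Gamma$ be the set of their midpoints. The *density* $\mathrm{dens}(G)$ of a set of arrays over $\Gamma$ is its probability under the uniform distribution.

For $k\le L$, let $\mathcal Q_k$ be a maximal $1/(8L)$-separated set of orthogonal projections of $\mathbb R^k$. Every orthogonal projection is within $1/(8L)$ of a member. The usual volume argument gives $|\mathcal Q_k|\le(1+16L)^{k^2}\le2^{6Jk^2}$. For a nonempty compact set $G$ of $k\times n$ matrices and $a\in\mathbb R^k$, put

$$h_G(a)=\frac1n\,\mathbf E\max_{Z\in G}a^\top Z\epsilon\ \ge 0.$$

**Lemma 2** *For every nonempty $G\subseteq\Gamma^{k\times n}$ with $k\le L$ there is $Q\in\mathcal Q_k$ such that $\mathrm{dens}(G)\le2^{-n\,\mathrm{tr}\,Q}$ and*

$$h_G(a)\ge\frac18\|(I-Q)a\|-\frac{\|a\|}{8L}\qquad\text{for all }a\in\mathbb R^k.$$

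*Proof.* Let $G^+$ be the union of the closed grid cells centered at the members of $G$. Its relative volume in $[-1,1]^{k\times n}$ is $\mathrm{dens}(G)$, and $h_{G^+}(a)=h_G(a)+\|a\|_1/(16L^2)$.

For as long as possible, choose vectors $a_1,a_2,\dots$ such that $a_i$ has distance 1 from the span of its predecessors and $h_{G^+}(a_i)<1/8$. Suppose this stops after $r$ vectors, and let $P$ project onto their span. By homogeneity, $h_{G^+}(a)\ge\frac18\|(I-P)a\|$ for all $a$. Take $Q\in\mathcal Q_k$ within $1/(8L)$ of $P$. Then $Q$ also has rank $r$. The bound on $h_G$ follows because $1/(64L)+\sqrt k/(16L^2)\le1/(8L)$.

Now let $Z$ be uniform in $[-1,1]^{k\times n}$. The vectors $a_i$ have Gram determinant 1, and the columns of $Z$ are independent. By Ball's theorem, $(Z^\top a_1,\dots,Z^\top a_r)$ has density at most $2^{-rn/2}$. If $Z\in G^+$, then $Z^\top a_i$ lies in $K_i=\mathrm{conv}\{Y^\top a_i:Y\in G^+\}$. Since $w(K_i)<n/8$, Lemma 1 gives $\mathrm{vol}(K_i)\le(e/4)^n$. Hence $\mathrm{dens}(G)\le(e/(4\sqrt2))^{rn}\le2^{-rn}$. $\square$

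Lemma 2 lets us push the margins in a chosen direction. To reach a chosen point, we use $L$ groups of columns and let each group correct the error of the earlier ones. This is Blackwell's approachability argument [Bla56].

**Lemma 3** *Let $k\le L$, $N=Ln$, and let $F\subseteq\Gamma^{k\times N}$ be nonempty. There is an average $\bar Q$ of $L$ members of $\mathcal Q_k$ such that*

$$\mathrm{tr}\,\bar Q\le\frac{\log_2(1/\mathrm{dens}(F))+6JLk^2}{N}$$

*and, for every $\phi\in\mathbb R^k$ with $\|\phi\|\le1/8$,*

$$\mathbf E\min_{Z\in F}\Big\|\frac{Z\epsilon}{N}-(I-\bar Q)\phi\Big\|^2\le\frac{2k}{L}.$$

*Proof.* Write $Z=(Z_1,\dots,Z_L)$ and $\epsilon=(\epsilon_1,\dots,\epsilon_L)$ in groups of $n$ columns and $n$ entries. Starting with $F_L=F$, we define sets $F_i$ of prefixes $(Z_1,\dots,Z_i)$.

Given $F_i$, apply Lemma 2 to each nonempty section $G_\pi=\{Z_i:(\pi,Z_i)\in F_i\}$. Some projection $Q_i$ is returned for sections that together hold at least a fraction $1/|\mathcal Q_k|$ of $F_i$. Let $F_{i-1}$ consist of the corresponding prefixes $\pi$. Then

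$$\mathrm{dens}(F_i)\le|\mathcal Q_k|\,2^{-n\,\mathrm{tr}\,Q_i}\,\mathrm{dens}(F_{i-1}).$$

The set $F_0$ contains the empty prefix and has density 1. Multiplying these inequalities gives the trace bound for $\bar Q=\frac1L\sum_iQ_i$.

Now choose $Z_1,Z_2,\dots$ in order, starting with $b_0=0$. Given a prefix $\pi\in F_{i-1}$, pick $Z_i\in G_\pi$ maximizing $b_{i-1}^\top Z_i\epsilon_i$, and put

$$b_i=b_{i-1}+(I-Q_i)\phi-Z_i\epsilon_i/n.$$

Each increment has length at most $\frac98\sqrt k$. Both $\pi$ and $b_{i-1}$ are independent of $\epsilon_i$. So, given the earlier signs, the expectation of $b_{i-1}\cdot(b_i-b_{i-1})$ is at most

$$\tfrac18\|(I-Q_i)b_{i-1}\|-h_{G_\pi}(b_{i-1})\le\frac{\|b_{i-1}\|}{8L}\le\frac9{64}\sqrt k.$$

Thus $\mathbf E\|b_i\|^2$ grows by at most $\frac{18}{64}\sqrt k+\frac{81}{64}k\le2k$ per step. The final matrix $Z$ lies in $F$, and $b_L/L=(I-\bar Q)\phi-Z\epsilon/N$. $\square$

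## 3 The algorithms

We give two conservative algorithms, each designed to run until it has made $T\ge2$ mistakes. The first is the Perceptron in finite precision. The second uses about $m$ vectors to bound an average of *clipped* margins.

Let $[w]$ be the result of rounding each coordinate of $w$ toward zero to a multiple of $1/(T\sqrt d)$. Then $\|[w]\|\le\|w\|$ and $\|[w]-w\|\le1/T$. There are $2^{O(d\log T)}$ rounded vectors of length at most $T$.

The *rounded Perceptron* starts at $w=0$, predicts with the sign of $w\cdot x_t$, and after a mistake sets $w:=[w+y_tx_t]$. Each mistake raises $\|w\|^2$ by at most 1. So it uses $O(d\log T)$ bits and guarantees

$$\sum_{t\in\mathcal M}y_t\,u\cdot x_t\le\|u\|(\sqrt T+1). \tag{3}$$

The *clipped algorithm* has an integer parameter $1\le m\le T$ and a parameter $\rho>0$. Put $\delta=1/(5T^2)$, $\Delta=\lceil T/m\rceil$, and

$$\chi_\rho(a)=\max\{-3\rho,\min\{a,\rho\}\},\qquad\psi(a)=\mathrm{sign}(a)\max\{0,|a|-2\rho\}.$$

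Besides $w$, it keeps a *sketch*. This is a list of orthonormal vectors $f_i$ with weights $\lambda_i\ge0$, initially empty. Each vector is either *active* or *frozen*, and the frozen vectors are numbered in the order of freezing. Let $P$ project onto their span. The sketch absorbs a vector $z$ as follows.

1. Put $r=(I-P)z$ and $B=rr^\top+\sum_{i\text{ active}}\lambda_if_if_i^\top$. Let $\beta$ be the $m$-th largest eigenvalue of $B$, or zero if its rank is below $m$. Replace the active vectors by orthonormal eigenvectors for the eigenvalues of $B$ above $\beta$. Their weights are these eigenvalues minus $\beta$.
2. Freeze every active vector of weight at least $\Delta$.
3. Round the weights down to multiples of $\delta$. Replace the matrix with columns $f_i$ by its nearest point in a fixed $\delta$-net, in operator norm, of matrices of the same shape with orthonormal columns.

Step 1 is Frequent Directions [GLPW16]. Freezing the heavy directions follows the on-line PCA method of Karnin and Liberty [KL15].

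We will see that at most $m$ vectors are ever frozen. Let $\xi(x)\in\mathbb R^m$ list the inner products of $x$ with the currently frozen vectors, rounded toward zero to multiples of $\delta$ and padded with zeros. Let $\mathcal V$ be a $\delta$-net of the unit ball of $\mathbb R^m$, contained in that ball and of size at most $(3/\delta)^m$. Put $H=\frac12+\ln|\mathcal V|$ and $\eta=\sqrt{H/T}$.

The algorithm stores one vector $\xi_s\in\mathbb R^m$ per mistake. From this list it computes, for $v\in\mathcal V$, the score $g_v=-\sum_s\psi(v\cdot\xi_s)$ and probabilities $p_v$ proportional to $e^{\eta g_v}$.

| | **Rounded Perceptron** | **Clipped algorithm** |
|---|---|---|
| Predict the sign of | $w\cdot x_t$ | $\eta\,w\cdot x_t-\sum_vp_v\,\psi(v\cdot\xi(x_t))$ |
| After a mistake, with $z_t=y_tx_t$ | $w:=[w+z_t]$ | $w:=[w+z_t]$, store $\xi_t=\xi(z_t)$, then absorb $z_t$ |

Thus the clipped algorithm joins a Perceptron on the instance to a normalized Winnow on nonlinear features of its heavy directions. We analyze it with the sum of the two potentials, in the manner of [GW98].

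**Theorem 4** *The clipped algorithm uses $O(m(d+T)\log T)$ bits. As long as $|\mathcal M|\le T$, every $u$ with $\|u\|\le1$ satisfies*

$$\sum_{t\in\mathcal M}\chi_\rho(y_t\,u\cdot x_t)\le2\sqrt{HT}+2+\frac{5T}{4m\rho},\qquad\text{where }H=O(m\log T).$$

*Proof.* Let $A=\sum_i\lambda_if_if_i^\top$, summed over the whole sketch. There are always fewer than $m$ active vectors, so $B$ has rank at most $m$. Step 1 adds $rr^\top$ to $A$ and, if $\beta>0$, subtracts $\beta$ times a projection of rank $m$. Step 3 does not increase the trace. Hence $\mathrm{tr}\,A+m\sum_t\beta_t\le T$.

Frozen weights remain at least $\Delta$, so at most $m$ vectors are frozen. The net in step 3 can then be chosen with at most $(3/\delta)^{2md}$ points, and the memory bound follows.

Every weight is at most $\Delta+1$. So step 3 changes $A$ by at most $2\delta(\Delta+1)+\delta\le1/T$ in norm. Summing the changes of $u^\top Au$ gives

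$$\sum_{t\in\mathcal M}(u\cdot r_t)^2\le(\Delta+1)+\frac Tm+1\le\frac{5T}m. \tag{4}$$

Next consider the potential

$$\Phi=\frac\eta2\|w\|^2+\frac1\eta\ln\Big(\frac1{|\mathcal V|}\sum_{v}e^{\eta g_v}\Big),$$

which starts at zero. By Hoeffding's lemma, a mistake raises $\Phi$ by at most $\eta\,w\cdot z_t-\sum_vp_v\psi(v\cdot\xi(z_t))+\eta$. Since $\psi$ and $\xi$ are odd and the prediction was wrong, the first two terms have a nonpositive sum. Thus $\Phi\le\eta T$, and for every $v\in\mathcal V$,

$$u\cdot w+g_v\le\Phi+H/\eta\le2\sqrt{HT}.$$

Choose $v$ within $\delta$ of the vector of inner products of $u$ with the final frozen vectors, padded with zeros. The matrix of vectors frozen before trial $t$ moves by at most $T\delta$ afterwards. Hence $v\cdot\xi_t$ differs from $u\cdot(z_t-r_t)$ by at most $\delta(1+\sqrt m+T)\le1/T$. Accounting also for the rounding of $w$, we get

$$\sum_{t\in\mathcal M}\big(u\cdot z_t-\psi(u\cdot z_t-u\cdot r_t)\big)\le2\sqrt{HT}+2. \tag{5}$$

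Finally, $\psi$ is nondecreasing and 1-Lipschitz, and $a-\psi(a+\rho)=\chi_\rho(a)$. So for all $a$ and $b$,

$$a-\psi(a-b)\ge\chi_\rho(a)-\max\{0,|b|-\rho\}\ge\chi_\rho(a)-\frac{b^2}{4\rho}.$$

Insert this in (5) and use (4). $\square$

## 4 The adversary

The next theorem is our converse to the average margin bound (1).

**Theorem 5** *Let $1\le D\le J$ be integers, $L=2^J$, $m\ge1$, $d\ge14J^2L^3$ and $\tau=1/(16D^2)$. Let $T$ be a multiple of $L$. Let $\theta_1,\dots,\theta_T$ be independent draws from a finitely supported distribution on $[-\tau,\tau]$ with mean zero and variance*

$$\sigma^2\le\frac{\tau^2}{6DmL^{2/D}}.$$

*Then for every learner with $md$ bits there are a random unit vector $u$ and a random sequence of $T$ examples, jointly distributed with the $\theta_t$, such that the learner errs in every trial and*

$$\mathbf E\sum_{t=1}^T(y_t\,u\cdot x_t-\theta_t)^2\le\frac{4T}L.$$

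*Proof.* Put $n=\lfloor d/(DL)\rfloor$, $N=Ln$ and $d'=DN$. Then $N\ge14JL^3$ and $d\le2d'$. We use $d'$ coordinates, divided into $D$ *layers* of $N$ coordinates, and set the others to zero. We will have

$$u=\epsilon/\sqrt{d'},\qquad y_tx_t=z_t/\sqrt{d'},\qquad z_t\in\Gamma^{d'}.$$

The sign vector $\epsilon$ is independent of $\theta=(\theta_1,\dots,\theta_T)$. Its part in layer $j$ is $\epsilon^{(j)}$.

For $0\le j\le D$ let $L_j=2^{\lfloor jJ/D\rfloor}$. Then $2\le L_j/L_{j-1}\le2L^{1/D}$. Cut the trials into consecutive intervals of length $L_j$, called the *windows of level $j$*. An *input* for a window of level $j$ specifies layers $j+1,\dots,D$ of $z_t$ for all trials $t$ in the window.

*Step 1: fixing the outcomes.* For each window $W$ of level $j$ and each starting state $s$, we define a set of *admissible* inputs of density at least $q_j=2^{-(2L_j-1)}$. Each admissible input gets an *outcome*. This consists of an end state and a matrix $\bar Q_{W'}$ for every window $W'\subseteq W$ of level at least 1. Nothing in this step depends on $\theta$ or $\epsilon$.

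At level 0 the window is a single trial and an input is a vector $z\in\Gamma^{d'}$. Put $x=z/\sqrt{d'}$. If the learner in state $s$ predicts $-1$ on $x$, associate with $z$ the example $(x,+1)$. Otherwise, if it predicts $+1$ on $-x$, associate with $z$ the example $(-x,-1)$. In these two cases the example causes a mistake, $z$ is admissible, and its outcome is the learner's next state. At least one of $z$ and $-z$ is admissible, so the density is at least $1/2=q_0$.

Now let $W$ have level $j\ge1$, with subwindows $W_1,\dots,W_k$ of level $j-1$. Take an input $Y$ for $W$ and values $Z\in\Gamma^{L_j\times N}$ for layer $j$. Together they give an input for each subwindow. Call $(Z,Y)$ *runnable* if the input for $W_1$ is admissible from $s$, the input for $W_2$ is admissible from the resulting end state, and so on.

Runnable pairs have density at least $q_{j-1}^k\ge2q_j$. Call $Y$ admissible if the set of $Z$ making $(Z,Y)$ runnable has density at least $q_j$. By averaging, the admissible inputs have density at least $q_j$.

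For an admissible $Y$, classify these $Z$ by the end state of $W_k$ together with all matrices in the outcomes of $W_1,\dots,W_k$. Let $F(W,s,Y)$ be a largest class, and let $\bar Q_W$ be the matrix that Lemma 3 gives for it. The outcome of $Y$ consists of the common end state and common matrices of this class, together with $\bar Q_W$.

A matrix of level $i$ has at most $2^{6JLL_i^2}$ possible values, and $W$ contains $L_j/L_i$ windows of level $i$. Therefore

$$\log_2\frac1{\mathrm{dens}\,F(W,s,Y)}\le2L+md+6JLL_j\sum_{1\le i<j}L_i.$$

Since $\sum_{i\le j}L_i\le2L$, Lemma 3 yields

$$\mathrm{tr}\,\bar Q_W\le\frac{2L+md+12JL^3}{N}\le2mD+1\le3mD. \tag{6}$$

At level $D$ the only input is the empty one, and it is admissible because $q_D>0$. Start the first window of level $D$ in the initial state, and each later one in the end state of its predecessor. The outcomes of these windows fix a matrix $\bar Q_W$ for every window of positive level.

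*Step 2: choosing the examples.* Let $\bar Q^{(j)}$ be the block diagonal $T\times T$ matrix formed from the matrices $\bar Q_W$ of level $j$. It is not random, and its eigenvalues lie in $[0,1]$. Define

$$\theta^{(0)}=\theta,\qquad\theta^{(j)}=\bar Q^{(j)}\theta^{(j-1)}.$$

Layer $j$ will supply $\theta^{(j-1)}-\theta^{(j)}$. A subscript $W$ denotes restriction to the trials of $W$. Call a window $W$ of level $j$ *overloaded* if $\|\theta^{(j-1)}_W\|>1/(8D)$. Put $\phi_W=0$ if $W$ is overloaded, and $\phi_W=D\theta_W^{(j-1)}$ otherwise.

We fill in the layers in the order $j=D,\dots,1$. When we reach a window $W$ of level $j$, it has a starting state $s$ and an admissible input $Y$. As its layer $j$ we choose $Z_W\in F(W,s,Y)$ minimizing the length of

$$e^{(j)}_W=\frac{Z_W\epsilon^{(j)}}N-(I-\bar Q_W)\phi_W.$$

By the definition of $F(W,s,Y)$, this choice gives the subwindows consecutive starting states and admissible inputs. Their outcomes contain the matrices already fixed, and the last subwindow ends in the end state of $W$. So the construction can continue. At level 0 it produces an actual run of the learner with a mistake in every trial.

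The set $F(W,s,Y)$ and the vector $\phi_W$ depend only on $\theta$ and $\epsilon^{(j+1)},\dots,\epsilon^{(D)}$. Conditioning on these and applying Lemma 3 gives $\mathbf E\|e_W^{(j)}\|^2\le2L_j/L$. Thus the concatenation $e^{(j)}$ of these vectors satisfies $\mathbf E\|e^{(j)}\|^2\le2T/L$.

Let $o^{(j)}$ equal $(I-\bar Q^{(j)})\theta^{(j-1)}$ on the overloaded windows of level $j$, and zero elsewhere. The margin in trial $t$ is $z_t\cdot\epsilon/(DN)$. Summing over the layers and telescoping gives

$$(y_t\,u\cdot x_t)_{t\le T}-\theta=-\theta^{(D)}+\frac1D\sum_{j=1}^De^{(j)}-\sum_{j=1}^Do^{(j)}. \tag{7}$$

*Step 3: overloads are rare.* Let $W$ have level $j\ge1$. Then $\theta_W^{(j-1)}=\sum_{t\in W}\theta_tv_t$, where the $v_t$ are the columns of the $W$-block of $\bar Q^{(j-1)}\cdots\bar Q^{(1)}$. For $j=1$ this product is the identity. All factors are contractions, so $\|v_t\|\le1$.

For $j\ge2$, the sum $\sum_t\|v_t\|^2$ is at most the squared Frobenius norm of the $W$-block of $\bar Q^{(j-1)}$, and hence at most its trace. By (6) this is at most $6mDL^{1/D}$. The same bound holds for $j=1$, where the sum is $L_1$. Since the $\theta_t$ are independent with mean zero,

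$$\mathbf E\|\theta_W^{(j-1)}\|^2=\sigma^2\sum_t\|v_t\|^2\le\tau^2L^{-1/D}.$$

We turn this into a tail bound by the standard stopping time argument of Kahane and Hoffmann-Jørgensen. Add the terms $\theta_tv_t$ in order, and close a segment whenever the sum of its terms first reaches length $\tau$. A closed segment has a sum of length less than $2\tau$. Given the past, Doob's inequality shows that one more segment closes with probability at most $L^{-1/D}$. If fewer than $D$ segments close, the total has length less than $2D\tau=1/(8D)$. Thus $W$ is overloaded with probability at most $1/L$.

We always have $\|o_W^{(j)}\|^2\le\|\theta_W\|^2\le L_j\tau^2$. Hence $\mathbf E\|o^{(j)}\|^2\le\tau^2T/L$. The Frobenius norm calculation also gives $\mathbf E\|\theta^{(D)}\|^2\le3mD\sigma^2T/L\le\tau^2T/L$. By Minkowski's inequality, the root mean square length of (7) is at most

$$(\tau+\sqrt2+D\tau)\sqrt{T/L}\le2\sqrt{T/L}.\qquad\square$$

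The instances above lie in a cube, and $u$ is a scaled sign vector. After rescaling, the same proof works under the constraints $\|x_t\|_p\le1$ and $\|u\|_q=1$ for any pair of dual exponents. The lower bounds of the next section therefore also hold in Winnow's geometry, $p=\infty$ and $q=1$, with signed comparison vectors.

## 5 Relative loss bounds

We first ask which losses can replace the hinge loss in (2). A *normalized loss* is a nonincreasing, locally Lipschitz function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=1$. Call it *$(\mu,\nu)$-attainable* if for every $U>0$ there is $C\ge1$ with the following property. For all $d\ge T\ge2$, some learner with $CT^\mu d$ bits guarantees

$$|\mathcal M|\le\sum_{t=1}^T\ell(y_t\,u\cdot x_t)+CT^\nu \tag{8}$$

for all sequences of $T$ examples and all $u$ with $\|u\|\le U$.

**Theorem 6** *Let $\mu>0$, $\nu\ge1/2$ and $\mu+\nu<1$. A normalized loss $\ell$ is $(\mu,\nu)$-attainable if and only if there is $\lambda\ge0$ such that $\ell(a)\ge\max\{0,1-\lambda a\}$ for all $a$.*

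*Proof.* If such a $\lambda$ exists, then by (3) the rounded Perceptron satisfies (8) with additive term $\lambda U(\sqrt T+1)$ and $O(d\log T)$ bits.

Suppose there is no such $\lambda$. If $(1-\ell(a))/a\le(\ell(-b)-1)/b$ held for all $a,b>0$, the supremum of the left-hand side would be a valid $\lambda$. So for some $a,b>0$ we have $b\,\ell(a)+a\,\ell(-b)<a+b$. Let $X$ be the mean-zero random variable with values $a$ and $-b$. Then $\mathbf E\,\ell(X)=1-g$ for some $g>0$.

Assume that $\ell$ is attainable. Fix an integer $D$ with $2/D<1-\mu-\nu$, and put $\tau=1/(16D^2)$ and $U=\max\{a,b\}/\tau$. Let $C$ be the constant for this $U$. For large $J$ take

$$T=L=2^J,\qquad d=14J^2T^3,\qquad m=CT^\mu,\qquad p=\frac1{6DmT^{2/D}}.$$

Let $\theta_t$ be distributed as $X/U$ with probability $p$, and be zero otherwise. This distribution meets the conditions of Theorem 5. That theorem gives $|\mathcal M|=T$ and, by Cauchy–Schwarz, $\mathbf E\sum_t|y_t\,u\cdot x_t-\theta_t|\le2\sqrt T$.

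Apply (8) to the vector $Uu$ and take expectations. If $\Lambda$ is the Lipschitz constant of $\ell$ on $[-U,U]$, we obtain

$$T\le(1-pg)T+2\Lambda U\sqrt T+CT^\nu.$$

But $pgT$ is a positive constant times $T^{1-\mu-2/D}$, and this exponent exceeds $\nu\ge1/2$. This is a contradiction for large $T$. $\square$

The threshold $\mu+\nu=1$ cannot be raised. Consider the truncated hinge loss

$$\ell(a)=1-\chi_1(a)=\min\{4,\max\{0,1-a\}\},$$

which lies above no hinge loss. Apply Theorem 4 to $u/U$, with $\rho=1/U$ and $m=\lceil T^{1-\nu}\rceil$. This shows that $\ell$ is $(\mu,\nu)$-attainable whenever $2/3<\nu<1$ and $\mu+\nu>1$.

We now count mistakes per margin error. A learner has *rate* $\alpha$ at margin $\gamma$ if $|\mathcal M|\le\alpha K_\gamma(u)+R(T)$ for all $T$, all sequences of $T$ examples and all unit vectors $u$. Here $R(T)=o(T)$ may depend in any way on the learner, $d$ and $\gamma$.

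**Theorem 7** *There are absolute constants $c,C,\gamma_0>0$ such that the following holds for $0<\gamma\le\gamma_0$, $d\ge\gamma^{-10}$ and integers $1\le m\le\gamma^{-2}$.*

*(a) Some learner with $Cmd\ln(1/\gamma)$ bits guarantees, for every sequence and every unit vector $u$,*

$$|\mathcal M|\le\Big(2+\min\Big\{\frac2\gamma,\frac{30}{m\gamma^2}\Big\}\Big)K_\gamma(u)+\frac{Cm}{\gamma^2}\ln\frac1\gamma.$$

*(b) If a learner with $md$ bits has rate $\alpha$, then for every integer $1\le D\le3\log_2(1/\gamma)$,*

$$\alpha\ge c\,\min\Big\{\frac1{D^2\gamma},\ \frac{\gamma^{6/D}}{D^5m\gamma^2}\Big\}.$$

*Proof.* (a) Run the clipped algorithm with $\rho=5/(m\gamma)\ge\gamma$ and a budget of $T_0=\lceil C'm\gamma^{-2}\ln(1/\gamma)\rceil$ mistakes. Restart it whenever the budget is used up. For a large constant $C'$ and small $\gamma$ we have $T_0\le d$, and the bound in Theorem 4 is at most $\gamma T_0/2$. The memory is $O(md\ln(1/\gamma))$.

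Suppose that $K$ of the $T_0$ mistakes in a completed phase are margin errors. Each of these has clipped margin at least $-\min\{1,3\rho\}$. Each of the others has clipped margin at least $\gamma$. Hence

$$\gamma(T_0-K)-\min\{1,3\rho\}K\le\gamma T_0/2,$$

which gives $T_0\le(2+2\min\{1,3\rho\}/\gamma)K$. Sum over the completed phases and add $T_0$ for the last phase.

(b) Let $L=2^J$ lie in $[\gamma^{-3},2\gamma^{-3})$. Then $D\le J$, and $14J^2L^3\le d$ for small $\gamma$. With $\tau=1/(16D^2)$ put

$$p=\max\Big\{\frac{2\gamma}\tau,\ \frac{24DmL^{2/D}\gamma^2}{\tau^2}\Big\}.$$

Since $L^{2/D}\le4\gamma^{-6/D}$, it is enough to show $\alpha\ge1/(2p)$. Every deterministic learner can be made to err in all trials, so $\alpha\ge1$. We may therefore assume $p<1$.

Let $\theta_t$ equal $2\gamma$ with probability $1-p$ and $-2\gamma(1-p)/p$ with probability $p$. It has mean zero, absolute value at most $2\gamma/p\le\tau$, and variance at most $4\gamma^2/p$. So Theorem 5 applies for every multiple $T$ of $L$.

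In a margin error, either $\theta_t$ is negative or the margin differs from $\theta_t$ by more than $\gamma$. Thus

$$\mathbf E\,K_\gamma(u)\le pT+\frac{4T}{L\gamma^2}\le(p+4\gamma)T\le2pT.$$

The learner errs in every trial, so $T\le2p\alpha T+R(T)$. Let $T$ tend to infinity. $\square$

With $D=\lfloor\log_2(1/\gamma)\rfloor$, part (b) gives

$$\alpha=\Omega\Big(\frac1{\log^5(1/\gamma)}\min\Big\{\frac1\gamma,\frac1{m\gamma^2}\Big\}\Big).$$

This matches part (a) up to logarithmic factors over the whole range of $m$. If $m\le\gamma^{-1+\kappa}$ for a fixed $\kappa>0$, the choice $D=\lceil6/\kappa\rceil$ gives $\alpha\ge c_\kappa/\gamma$ for small $\gamma$, with no logarithmic loss. By (2), the Perceptron's factor is $1+1/\gamma$.

**Conclusions:** For deterministic learners in high dimension, the hinge loss is forced by near-linear memory. The cost of a margin error begins to fall polynomially only at about $1/\gamma$ stored vectors, and it becomes constant at about $1/\gamma^2$. Our lower bounds do not cover learners whose random bits are hidden from the adversary. We also do not know whether they persist down to $d\approx\gamma^{-2}$. The clipped algorithm settles the memory requirement only, since its sum over $\mathcal V$ takes time exponential in $m$.

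## Footnotes

¹ The function $\max\{0,1-\lambda y\hat a\}$, for $\lambda>0$, is $\lambda$ times the linear hinge loss of [GW98] with its threshold moved to $y/\lambda$. We include the trivial case $\lambda=0$ among the hinge losses.
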